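\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\risk}{\mathfrak R}

\title{Minimax Manifold Estimation under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold methods recover low-dimensional geometry from data that often describe individuals. When no curator is trusted, each observation must be randomized before it is collected, and Aamari and Knop left open how accurately the manifold can then be estimated. We settle this question. For $d$-dimensional $C^k$ submanifolds of $\R^D$ and $n$ users under $\varepsilon$-local differential privacy, the minimax Hausdorff risk has order $\{1\wedge(D+\log N)/N\}^{k/(2d)}$, where $N=n\varepsilon^2$ and the constants are free of $D$. We also determine the cost of limited interaction. For fixed $D$, the rate with $R$ rounds is $(\log N/N)^{k(1-q^R)/(2d)}$ for an explicit $q\in(0,1)$. Hence every round improves the exponent, and order $\log\log N$ rounds are necessary and sufficient for the unrestricted rate. Our protocol evaluates a shared Gaussian field in coordinates that flatten the current estimate and takes one private bit from each user. The lower bounds hold for fully interactive protocols.
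\end{abstract}

\noindent\textit{Keywords:} Local differential privacy, Manifold estimation, Minimax rates, Round complexity, Gaussian fields

\section{Introduction}

High-dimensional measurements frequently vary along only a few directions. Modeling them as draws from a $d$-dimensional submanifold $\M\subset\R^D$ explains why they can be analyzed at sample sizes far below what the ambient dimension suggests. Estimating $\M$ itself is the basic statistical problem in this model.

When the measurements come from personal devices or medical records, there may be no party that is allowed to see them. \emph{Local differential privacy} (LDP) covers this situation by having each user randomize their own observation. The constraint is particularly awkward for geometry. An informative question about a manifold is aligned with it, but the analyst has to ask before knowing where the manifold lies or how it is oriented. Interaction helps, at the price of waiting for another round of replies.

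\par\medskip\noindent\textbf{From samples to manifolds: non-private rates.}
Given $n$ exact observations, the minimax Hausdorff risk for $C^2$ manifolds is $(\log n/n)^{2/d}$ \citep{gen,kim}. Local polynomials attain $(\log n/n)^{k/d}$ for $C^k$ manifolds \citep{al19}. Under noise or clutter, \citet{al18} and \citet{ps} repeatedly narrow their neighborhoods around estimated tangent spaces. We borrow both ideas, although these estimators need the individual observations.

\par\medskip\noindent\textbf{From private summaries to geometry: existing guarantees.}
The closest work is that of \citet{ak}. From a statistical query algorithm, they derive an interactive LDP estimator for $C^2$ manifolds with Lipschitz densities. It reaches Hausdorff error $\eta$ with $\widetilde O(D\varepsilon^{-2}\eta^{-(3d+2)/2})$ users. Their Section~6 notes that this bound may not be optimal and calls for a direct study of the private problem. It also raises the case $k>2$. We know of no later improvement of their LDP bound.

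With a trusted curator, \citet{wsy} denoise public query points using Gaussian-weighted local moments. Their key observation is that these moments are derivatives of a single kernel mass field. Perturbing that field by a Gaussian process, as in \citet{hall}, releases the moments at all locations together, with a sensitivity that depends on neither $D$ nor the number of locations. They also show that spectral overlap governs the cost of sharing a field across bandwidths. They do not study local privacy or minimax risks, but these two ideas are our starting point.

Interaction is known to change LDP rates for the quadratic functional \citep{brs}. Pointer chasing separates consecutive numbers of rounds \citep{jmr}, and \citet{gopi} trade rounds against users in hypothesis selection. None of these results applies to a singular support. This leads to the following question.

\par\medskip\noindent
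\emph{How accurately can a $C^k$ manifold be estimated under local differential privacy, and how many rounds does the optimal accuracy require?}

\par\medskip\noindent\textbf{Model and setup.}
Fix integers $1\le d<D$ and $k\ge2$, and constants $L\ge1$, $0<\rho\le1/L$ and $0<f_{\min}\le f_{\max}$. At a point $z$ of a manifold with tangent space $T$, write $x=z+u+y$ with $u\in T$ and $y\in T^\perp$, and set $\mathcal B_z(t):=\{x:\|u\|<t,\ \|y\|<t\}$.

Let $\mathfrak M$ consist of the compact $d$-dimensional $C^k$ submanifolds $\M\subset B_D(0,1)$ without boundary that have the following property. For every $z\in\M$, the set $\M\cap\mathcal B_z(\rho)$ is a graph $y=F(u)$ over $\{\|u\|<\rho\}$, with $\|\mathrm D^jF\|\le L$ for $2\le j\le k$. For $k=2$ this amounts, up to constants, to a lower bound on the reach. Let $\mathcal P$ be the class of laws $P$ that are supported on some $\M\in\mathfrak M$ and have a density in $[f_{\min},f_{\max}]$ with respect to its volume measure. The density need not be continuous.

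User $i\in[n]$ holds $X_i$, and the $X_i$ are i.i.d.\ from $P\in\mathcal P$. Throughout, $0<\varepsilon\le1$ and $N:=n\varepsilon^2\ge3$. We study
\[
\risk_R:=\inf\,\sup_{P\in\mathcal P}\E\,\dH(\widehat\M,\M),
\qquad \risk_\infty:=\inf_{R\ge1}\risk_R,
\]
where $\dH$ is the Hausdorff distance and the first infimum is over all $R$-round $\varepsilon$-LDP protocols and all estimators. The rates involve
\begin{equation}\label{eq:exponents}
\beta:=(k-1)\min\Bigl(1,\frac d2\Bigr),\qquad
q:=\frac{\beta}{d+\beta},\qquad
a_r:=\frac{1-q^r}{d}.
\end{equation}

\par\medskip\noindent\textbf{Our contributions.}

\par\medskip\noindent
(i) \emph{The minimax rate.} We prove $\risk_\infty\asymp\{1\wedge(D+\log N)/N\}^{k/(2d)}$ with constants free of $D$. A small error $\eta$ therefore takes $\Theta\bigl((D+\log(1/\eta))\,\varepsilon^{-2}\eta^{-2d/k}\bigr)$ users. For $k=2$, the power of $1/\eta$ falls from $(3d+2)/2$ to $d$.

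\par\medskip\noindent
(ii) \emph{Every number of rounds.} For fixed $D$, we prove $\risk_R\asymp(\log N/N)^{k(1-q^R)/(2d)}$ uniformly in $R$, including the logarithmic factor. One round already improves on the interactive estimator of \citet{ak}.

\par\medskip\noindent
(iii) \emph{A lower bound for sup-type losses under interaction.} We hide small tilts of the manifold behind larger ones at many sites. A resampling argument shows that some site stays unresolved through all rounds, even if users speak repeatedly.

\par\medskip
Section~\ref{sec:field} constructs the locally private field. Section~\ref{sec:upper} presents the estimator, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Appendix.

\par\medskip\noindent\textbf{Notation.}
Constants $C,c>0$ depend only on $d,k,\rho,L,f_{\min},f_{\max}$ and may vary between occurrences. They never depend on $D,n,\varepsilon$ or $R$. We write $\|\cdot\|$ for Euclidean and operator norms, $B_d(x,t)$ for a closed ball in $\R^d$, $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $Pg$ for $\int g\,\mathrm dP$.

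\section{Locally private fields}\label{sec:field}

We use the fully interactive model of \citet{jmnr}. In round $r$, user $i$ sends a possibly empty message drawn from a kernel $Q_{i,r}(\cdot\mid X_i,Z^{<r})$, where $Z^{<r}$ is the earlier transcript. The draws within a round are conditionally independent, and the kernels may depend on public randomness. Let $\cL_{i,r}(x)$ be the product, over rounds $1,\dots,r$, of the densities of user $i$'s messages under input $x$ relative to input $0$. The protocol is \emph{$\varepsilon$-LDP} if these densities exist and
\[
\cL_{i,r}(x)\le e^\varepsilon\cL_{i,r}(x')
\quad\text{for all } i,r,x,x'\text{ and all transcripts.}
\]
In other words, the whole transcript is $\varepsilon$-differentially private. Non-interactive protocols correspond to $R=1$.

Let $K(w):=e^{-\|w\|^2/2}$ on $\R^D$, and let $\HH$ be the reproducing kernel Hilbert space of $K(w-w')$. The functions $e_\alpha(w):=w^\alpha K(w)/\sqrt{\alpha!}$, indexed by multi-indices, form an orthonormal basis of $\HH$ \citep{shs}. With independent standard normal variables $Y_\alpha$, define
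\[
G(w):=\sum_\alpha Y_\alpha e_\alpha(w),\qquad
G[g]:=\sum_\alpha Y_\alpha\langle g,e_\alpha\rangle_\HH\quad(g\in\HH).
\]
Then $G$ is a smooth Gaussian field with covariance $K$. If $g$ is a polynomial times a translate of $K$, then $G[g]$ is a linear combination of derivatives of $G$ at one point.

Let $\Phi$ be a public map from a subset of $\R^D$ into $\R^D$. Each user $i$ in a group of size $n'$ is assigned an independent public copy $G_i$ of $G$ and sends a bit $Z_i\in\{-1,1\}$ with
\begin{equation}\label{eq:bit}
\E[Z_i\mid X_i,G_i]=\tanh(\varepsilon/2)\operatorname{sign}G_i(\Phi(X_i)).
\end{equation}
Outside the domain of $\Phi$, both the right-hand side and $g\circ\Phi$ are taken to be zero. The analyst computes
\[
\widehat m_\Phi(g):=\frac{\sqrt{\pi/2}}{n'\tanh(\varepsilon/2)}\sum_iZ_i\,G_i[g].
\]

\begin{proposition}\label{prop:field}
The release \eqref{eq:bit} is $\varepsilon$-LDP. For every $g\in\HH$, the error $\widehat m_\Phi(g)-P(g\circ\Phi)$ is centered and has sub-Gaussian norm at most $C\|g\|_\HH/(\varepsilon\sqrt{n'})$.
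\end{proposition}

\begin{remark}
This is a local counterpart of the shared field of \citet{wsy}: the same bits estimate Gaussian-weighted moments of every order at every location. The randomizer is a Gaussian form of the half-space mechanism \citep{djw,aft}. \citet{kroll} used Gaussian process noise for kernel density estimation under approximate local privacy.
\end{remark}

\section{Iterated flattening}\label{sec:upper}

\subsection{Flattened coordinates and local tests}

Suppose that a pilot manifold $\overline\M\in\mathfrak M$ lies within $H^k$ of $\M$. Its tangent spaces are then accurate to order $\theta:=H^{k-1}$. To work at a finer scale $h\le H$, we take tangential and normal bandwidths
\[
\ell:=\begin{cases}h,&d\ge2,\\ h^k/\theta,&d=1,\end{cases}
\qquad t:=\theta\ell .
\]
Note that $h^k\le t\le\ell\le h$ when $H\le1$.

Set $\rho_1:=\rho/32$ and choose a maximal $\rho_1/4$-separated subset of $\overline\M$. For each of its points $z$, let $\overline F$ be the graph map of $\overline\M$ at $z$, and define
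\begin{equation}\label{eq:flatten}
\Phi_z(x):=\frac u\ell+\frac{y-\overline F(u)}t,\qquad x=z+u+y\in\mathcal B_z(\rho_1).
\end{equation}
This map straightens the pilot and stretches the normal directions until the remaining uncertainty in slope has order one. The first round has no pilot. There we set $H=1$ and use the single map $\Phi(x):=x/\ell$.

Let $\Lambda:=(H/h)^{k+1}$. A center $w_0\in\R^D$ is \emph{admissible} for $\Phi_z$ if its tangential part has norm at most $1/\ell$ and its normal part has norm at most $\Lambda$. In the first round we require $\|w_0\|\le\Lambda$. The class $\mathcal G_\Phi$ consists of the following tests, with $w_0$ admissible.
\begin{itemize}
\item For $d\ge2$, the \emph{local moments} $g(w)=p\bigl(E^\top(w-w_0)\bigr)K(w-w_0)$. Here $E\in\R^{D\times(d+1)}$ has columns of norm at most one, and $p$ is a polynomial of degree at most $k-1$ with coefficients in $[-1,1]$.
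\item For $d=1$, the \emph{chains} $g(w)=m^{-1/2}\sum_{j=0}^{m-1}K(w-w_j)$ with $m:=\lceil h/\ell\rceil$. Here $w_j=w_0+\sum_{l=1}^{k-1}j^lv_l$ with $\|v_l\|\le\Lambda$, subject to $\|w_i-w_j\|\ge|i-j|$.
\end{itemize}
The next two propositions bound the noise in these tests and the signal that they carry.

\begin{proposition}\label{prop:noise}
Let $0<h\le H\le1$ and $x\ge1$. With probability at least $1-2e^{-x}$,
\[
\sup_{g\in\mathcal G_\Phi}\bigl|\widehat m_\Phi(g)-P(g\circ\Phi)\bigr|
\le C\sqrt{\frac{x+\log(1/h)+D\log(2H/h)}{n'\varepsilon^2}} .
\]
\end{proposition}

\begin{proposition}\label{prop:signal}
There are constants $\kappa,c\in(0,1)$ with the following property. Let $P,P'\in\mathcal P$ have supports $\M,\M'$, and let $0<h\le c\wedge\kappa H$. Consider either the first round, or a later round in which $H\le c$ and both supports lie within Hausdorff distance $H^k$ of $\overline\M$. If $\dH(\M,\M')\ge(h/\kappa)^k$, then some map $\Phi$ of that round and some $g\in\mathcal G_\Phi$ satisfy
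\[
\bigl|P(g\circ\Phi)-P'(g\circ\Phi)\bigr|\ge
c\underbrace{h^d}_{\text{local mass}}\ \underbrace{(h/H)^\beta}_{\text{unknown orientation}} .
\]
\end{proposition}

\begin{remark}
Put $\vartheta:=(h/H)^{k-1}$. A local moment registers a displacement $h^k$ through a window of thickness $\theta h$, which costs a factor $\vartheta$. Alternatively, one can cover the patch by $\vartheta^{-d}$ cells of thickness $h^k$. Their noises add in quadrature, which costs $\vartheta^{d/2}$. The second option is better only for curves, and this explains the form of $\beta$.
\end{remark}

\subsection{The estimator}

Algorithm~\ref{alg} fits a law to the released tests and uses its support as the next pilot. For measurability, we fix a countable set $\mathcal P_0\subset\mathcal P$ that is dense for weak convergence of laws together with Hausdorff convergence of supports.

\begin{algorithm}[ht]
\caption{\textsc{LDP-Manifold-Estimator}}\label{alg}
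\begin{algorithmic}[1]
\Require Scales $1=h_0\ge h_1\ge\dots\ge h_R$ and tolerances $\nu_1,\dots,\nu_R$
\For{$r=1,\dots,R$}
\State Form the maps $\Phi$ with $H=h_{r-1}$, $h=\kappa h_r$ and, if $r\ge2$, $\overline\M=\widehat\M_{r-1}$
\State Divide $\lfloor2^{r-R-1}n\rfloor$ new users evenly among the maps and collect the bits \eqref{eq:bit}
\State Call $P'\in\mathcal P_0$ feasible if $|P'(g\circ\Phi)-\widehat m_\Phi(g)|\le2\nu_r$ for all $\Phi$ and $g\in\mathcal G_\Phi$ and, if $r\ge2$, its support is within Hausdorff distance $H^k$ of $\overline\M$
\State Let $\widehat\M_r$ be the support of the first feasible law, or of a fixed law if none is feasible
\EndFor
\State \Return $\widehat\M_R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $R\ge1$,
\[
\risk_R\le C\Bigl(\frac{D\log N}N\Bigr)^{\frac k{2d}(1-q^R)} .
\]
If $R\ge\log\log N/\log(1/q)$, then also
\[
\risk_R\le C\Bigl(\frac{D+\log N}N\Bigr)^{\frac k{2d}} .
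\]
Both bounds are attained by protocols in which each user sends at most one bit.
\end{theorem}

At noise level $s$, Proposition~\ref{prop:signal} permits the update $h_r^{d+\beta}\asymp s\,h_{r-1}^\beta$. Its solution is $h_r\asymp s^{a_r}$, because
\begin{equation}\label{eq:recursion}
a_0=0,\qquad da_r+\beta(a_r-a_{r-1})=1,\qquad a_r-a_{r-1}=\frac{q^{r-1}}{d+\beta}.
\end{equation}
Similar geometric schedules arise in batched bandits \citep{perchet}.

\section{Lower bounds}\label{sec:lower}

The orientation factor in Proposition~\ref{prop:signal} cannot be avoided by choosing other tests. Flat patches with different slopes occupy largely different frequencies, so no bounded function responds strongly to small displacements of most of them. This parallels the spectral-overlap obstruction of \citet{wsy}, with slopes in place of bandwidths. The proof is the classical Plancherel argument for the smoothing of the Radon transform \citep{natterer}.

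\begin{proposition}\label{prop:overlap}
Let $B\subset B_d(0,H)$ be a ball of radius $h$, and let $\psi:B\to[-\eta,\eta]$ be measurable, where $0<\eta\le\theta H$. Let $(a,b)$ be uniform on $B_d(0,\theta)\times[-\theta H,\theta H]$. For every Borel function $g:B\times\R\to[-1,1]$,
\[
\E\Bigl(\int_B\bigl[g(u,b+a^\top u+\psi(u))-g(u,b+a^\top u)\bigr]\,\mathrm du\Bigr)^2
\le Ch^{2d}\Bigl(\frac\eta{\theta h}\Bigr)^{d\wedge2}.
\]
\end{proposition}

Lower bounds require the model to contain a neighborhood of some fixed manifold. We call it \emph{non-degenerate} if $L$, $f_{\max}$ and $1/f_{\min}$ exceed thresholds that depend only on $d$ and $k$.

\begin{theorem}\label{thm:lower}
In a non-degenerate model, for every $R\ge1$,
\[
\risk_R\ge c\Bigl(\frac{\log N}N\Bigr)^{\frac k{2d}(1-q^R)}
\qquad\text{and}\qquad
\risk_R\ge c\Bigl(1\wedge\frac DN\Bigr)^{\frac k{2d}} .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together answer the question in the introduction.

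\begin{corollary}\label{cor:main}
In a non-degenerate model, with constants free of $D$,
\[
\risk_\infty\asymp\Bigl(1\wedge\frac{D+\log N}N\Bigr)^{\frac k{2d}} .
\]
For fixed $D$, uniformly in $R\ge1$,
\[
\risk_R\asymp\Bigl(\frac{\log N}N\Bigr)^{\frac k{2d}(1-q^R)} .
\]
In particular, for fixed $D$, the ratio $\risk_R/\risk_\infty$ stays bounded as $N\to\infty$ if and only if $R\ge\log\log N/\log(1+d/\beta)-O(1)$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Exponent of $1/N$ in the Hausdorff risk for $C^2$ manifolds. The first column of exponents is the previous upper bound. The others are minimax exponents.}
\label{tab}
\medskip
\begin{tabular}{cccccc}
\toprule
$d$ & \citet{ak} & $R=1$ & $R=2$ & $R=3$ & Unrestricted\\
\midrule
1 & $2/5$ & $2/3$ & $8/9$ & $26/27$ & $1$\\
2 & $1/4$ & $1/3$ & $4/9$ & $13/27$ & $1/2$\\
3 & $2/11$ & $1/4$ & $5/16$ & $21/64$ & $1/3$\\
\bottomrule
\end{tabular}
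\end{table}

\begin{remark}
Table~\ref{tab} lists some of the exponents. For $k=2$ and $d\ge2$, the one-round exponent is $1/(d+1)$. It results from the balance $h^2\asymp hs/h^d$ at $s=N^{-1/2}$, which also appears in the isotropic local-moment bounds of \citet{ak} and \citet{wsy}. That balance is thus optimal among non-interactive protocols, and a second round improves on it.
\end{remark}

\section{Discussion}\label{sec:disc}

A shared Gaussian field lets one group of users answer geometric questions at all locations, with only a logarithmic cost for uniformity. An unknown orientation has a polynomial cost, which each round reduces by improving the tangent estimates. These two effects determine the minimax rates.

Several questions remain. First, our bounds match in $D$ for unrestricted protocols, but not for a fixed number of rounds. Second, the feasibility step searches over the whole model, and we make no claim of computational efficiency. Third, we assume exact observations and known model parameters. Measurement noise and adaptation to $d$ and $k$ would need further arguments.

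\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Appendix}\end{center}

\noindent Appendix~\ref{app:prelim} contains a geometric lemma and the noise bounds. Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Geometric and concentration lemmas}\label{app:prelim}

\subsection{Common charts}

\begin{lemma}\label{lem:chart}
There is a constant $c_1>0$ with the following property. Fix $\overline\M\in\mathfrak M$ and $z\in\overline\M$, and use the coordinates $(u,y)$ of $\overline\M$ at $z$. If $\M\in\mathfrak M$ and $\dH(\M,\overline\M)\le c_1$, then $\M\cap\mathcal B_z(2\rho_1)$ is the graph of a map $F_\M$ over $\{\|u\|<2\rho_1\}$, with $\|F_\M\|<\rho_1/2$ and $\|\mathrm D^jF_\M\|\le C$ for $j\le k$. If two such manifolds are at Hausdorff distance $\eta$, then
\[
\|\mathrm D^j(F_\M-F_{\M'})(u)\|\le C\eta^{1-j/k},\qquad \|u\|<\rho_1,\quad 0\le j\le k .
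\]
\end{lemma}

\begin{proof}
\emph{Step 1. Graph representation.} Choose $z'\in\M$ with $\|z'-z\|\le c_1$, and let $\Psi(w)=z'+w+F(w)$ parametrize $\M$ over $T_{z'}\M$. For a unit vector $v\in T_{z'}\M$, the point $\Psi(\sqrt{c_1}v)$ is within $c_1$ of a point of $\overline\M\cap B_D(z,4\sqrt{c_1})$. The $y$-coordinate of that point has norm at most $8Lc_1$. Hence the $y$-component of $v$ has norm at most $C\sqrt{c_1}$.

On $\{\|w\|\le4\rho_1\}$ we have $\|\mathrm DF\|\le1/8$. For small $c_1$, the derivative of $w\mapsto u(\Psi(w))$ on this ball is therefore within $1/4$ of a fixed isometry. This map is injective, its image contains $\{\|u\|<2\rho_1\}$, and its inverse has derivatives of order at most $k$ bounded by $C$. Moreover, $\|y(\Psi(w))\|\le C\sqrt{c_1}+\rho_1/4<\rho_1/2$. Every point of $\M\cap\mathcal B_z(2\rho_1)$ is within $4\rho_1$ of $z'$, so it is one of these points $\Psi(w)$. This proves the first claim.

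\medskip\noindent\emph{Step 2. Interpolation.} For $\|u\|<\rho_1$, the point of $\M'$ above $u$ is within $\eta\le2c_1$ of a point of $\M\cap\mathcal B_z(2\rho_1)$. Since $F_\M$ is $C$-Lipschitz, $\|F_\M(u)-F_{\M'}(u)\|\le C\eta$. On a fixed ball of $\R^d$, scalar functions satisfy $\|\mathrm D^j\varphi\|_\infty\le C\|\varphi\|_\infty^{1-j/k}\|\varphi\|_{C^k}^{j/k}$ \citep{nir}. Apply this to $\varphi=\langle v,F_\M-F_{\M'}\rangle$ for every unit vector $v$.
\end{proof}

We use two consequences of the area formula. First, if $P\in\mathcal P$ has support $\M$ as in the lemma, then the $u$-marginal of $P$ restricted to $\mathcal B_z(\rho_1)$ has Lebesgue density in $[c,C]$. Second, every $P\in\mathcal P$ gives mass at least $c$ to each ball of radius $\rho_1/9$ centered on its support. Each round therefore uses at most $C$ maps.

\subsection{Proof of Proposition~\ref{prop:field}}

The field $G_i$ is independent of the data. Given $G_i$, each value of $Z_i$ has probability between $(1-\tanh(\varepsilon/2))/2$ and $(1+\tanh(\varepsilon/2))/2$. The ratio of these bounds is $e^\varepsilon$, which proves privacy.

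The pair $(G[g],G(w))$ is centered Gaussian, with variances $\|g\|_\HH^2$ and $1$ and covariance $g(w)$. Hence $\E[G[g]\operatorname{sign}G(w)]=\sqrt{2/\pi}\,g(w)$, and $\widehat m_\Phi(g)$ is unbiased. The variables $Z_iG_i[g]$ are independent, and $|Z_iG_i[g]|=|G_i[g]|$. Each thus has sub-Gaussian norm at most $C\|g\|_\HH$. Centering and summing gives the claim, since $\tanh(\varepsilon/2)\ge\varepsilon/3$.\qed

\subsection{Proof of Proposition~\ref{prop:noise}}

\noindent\emph{Step 1. Norms.} Translations are isometries of $\HH$. For a symmetric $j$-tensor $A$, expansion in the basis $(e_\alpha)$ gives $\|\langle A,w^{\otimes j}\rangle K(w)\|_\HH^2=j!\,\|A\|_{\mathrm F}^2$. Consequently,
\[
\Bigl\|K(w)\prod_{l=1}^j\langle v_l,w\rangle\Bigr\|_\HH\le\sqrt{j!}\,\prod_{l=1}^j\|v_l\| .
\]
A local moment, and each of its directional derivatives in $(w_0,E,p)$, is a sum of at most $C$ translates of such terms. Local moments therefore have norm at most $C$ and are $C$-Lipschitz in their parameters.

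A chain has squared norm $m^{-1}\sum_{i,j}K(w_i-w_j)\le\sum_{j\in\mathbb Z}e^{-j^2/2}$. Since $\|K(\cdot-w)-K(\cdot-w')\|_\HH\le\|w-w'\|$ and $m\le2\Lambda$, chains are $C\Lambda^k$-Lipschitz in their parameters.

\medskip\noindent\emph{Step 2. Chaining.} The parameters consist of at most $d$ coordinates bounded by $1/\ell\le h^{-k}$ and a vector of dimension at most $CD$ and norm at most $C\Lambda$. For $0<\tau\le1$, the logarithm of the $\tau$-covering number of $\mathcal G_\Phi$ in $\HH$ is thus at most
\[
C\log(1/h)+CD\log(2\Lambda/\tau).
\]
The error process is linear in $g$, so Proposition~\ref{prop:field} also bounds its increments. Dudley's inequality \citep[Theorem~8.1.6]{ver} bounds the supremum, with probability at least $1-2e^{-x}$, by $C/(\varepsilon\sqrt{n'})$ times the sum of the entropy integral and $\sqrt x$ times the diameter of $\mathcal G_\Phi\cup\{0\}$. This diameter is at most $C$, and the claim follows.\qed

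\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:signal}}

Put $\eta:=\dH(\M,\M')$, so that $h\le\kappa\eta^{1/k}$. After exchanging $P$ and $P'$ if necessary, choose $x_0\in\M$ at distance $\eta$ from $\M'$. Steps~1--3 treat a later round, and their constants do not depend on $\kappa$.

\medskip\noindent\emph{Step 1. Residual graphs.} Choose a point $z$ of the separated set within $\rho_1/2$ of $x_0$, and let $\Phi=\Phi_z$. By Lemma~\ref{lem:chart}, $\M$ and $\M'$ meet $\mathcal B_z(\rho_1)$ in the graphs of $\overline F+\phi$ and $\overline F+\phi'$, where
\begin{equation}\label{eq:res}
\|\mathrm D^j\phi\|\vee\|\mathrm D^j\phi'\|\le CH^{k-j},\qquad0\le j\le k .
\end{equation}
In particular, $\phi$ and $\phi'$ are $(Ct/\ell)$-Lipschitz. Let $u_0$ be the tangential coordinate of $x_0$. Let $S$ be the Taylor polynomial of $\phi$ at $u_0$ of degree $k-1$, and set $\Delta:=\phi'-\phi$. The lemma, the choice of $x_0$ and the bound $\eta^{1-1/k}\le\kappa\eta/h$ give
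\begin{equation}\label{eq:gap}
\begin{gathered}
\|\phi(u)-S(u)\|\le C\|u-u_0\|^k,\qquad \eta\le\|\Delta(u_0)\|\le C\eta,\\
\|\Delta(u)-\Delta(u_0)\|\le C\kappa\eta\,\|u-u_0\|/h .
\end{gathered}
\end{equation}
The center $w_0:=\Phi(x_0)$ is admissible for small $\kappa$, because $\|\phi(u_0)\|/t\le C(H/h)^k\le\Lambda$.

\medskip\noindent\emph{Step 2. The case $d\ge2$.} Here $\ell=h$ and $t=hH^{k-1}$. Write $b:=(u-u_0)/h$. Let $W$ and $W'$ be the values of $K(\Phi-w_0)$ at the points of $\M$ and $\M'$ above $u$. Both are at most $e^{-\|b\|^2/2}$. We also have $W\ge c$ for $\|b\|\le1$, and
\[
W'\le\exp\bigl\{-\tfrac12\|b\|^2-\tfrac12(\eta/t-C\|b\|)_+^2\bigr\}.
\]
The integral of this bound over $b\in\R^d$ tends to zero as $\eta/t\to\infty$. Hence there is a constant $C_2$ such that the test $K(\cdot-w_0)$ separates $P$ and $P'$ by $ch^d$ whenever $\eta\ge C_2t$. This suffices in that case.

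Suppose now that $\eta<C_2t$. Then $W'\ge c$ for $\|b\|\le1$ as well. Let $v:=\Delta(u_0)/\|\Delta(u_0)\|$ and
\[
\pi(x):=\langle v,\,y-\overline F(u)-S(u)\rangle/t .
\]
This is a polynomial of degree at most $k-1$ in the $d+1$ coordinates of $\Phi(x)-w_0$ along $T$ and $v$. By \eqref{eq:res}, its coefficients of degree $j\ge1$ in $b$ are at most $CH^{k-j}h^j/t=C(h/H)^{j-1}\le C$. Thus $\pi K(\Phi-w_0)=C\,g\circ\Phi$ for some $g\in\mathcal G_\Phi$.

By \eqref{eq:gap} and $h^k\le\kappa\eta$,
\[
|\pi|\le C\kappa\frac\eta t\|b\|^k\ \text{ on }\M,
\qquad
\pi\ge\frac\eta t\bigl\{1-C\kappa(\|b\|+\|b\|^k)\bigr\}\ \text{ on }\M'.
\]
We integrate against $W$ and $W'$ and use the two-sided density bounds. For small $\kappa$, this gives
\[
(P'-P)\bigl(\pi K(\Phi-w_0)\bigr)\ge(c-C\kappa)\,h^d\,\frac\eta t\ge\frac c2\,h^d\,\frac{h^k}t=\frac c2\,h^d(h/H)^{k-1}.
\]

\medskip\noindent\emph{Step 3. The case $d=1$.} Here $t=h^k$. Identify $T$ with $\R$. For $0\le j<m$, set $u_j:=u_0+j\ell$ and $w_j:=u_j/\ell+S(u_j)/t$. Then $|u_j-u_0|\le h$ and $\|w_i-w_j\|\ge|i-j|$. By \eqref{eq:res}, the coefficients of the polynomial $j\mapsto w_j-w_0$ have norm at most $C\le\Lambda$. These centers therefore define a chain $g\in\mathcal G_\Phi$.

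With $b:=(u-u_j)/\ell$, the Lipschitz bounds and \eqref{eq:gap} yield, for small $\kappa$,
\begin{align*}
\|\phi(u)-S(u_j)\|&\le Ct(1+|b|),\\
\|\phi'(u)-S(u_j)\|&\ge\|\Delta(u_j)\|-Ct(1+|b|)\ge t\bigl\{\kappa^{-k}/2-C(1+|b|)\bigr\}.
\end{align*}
The first bound gives $PK(\Phi-w_j)\ge c\ell$. The second gives $P'K(\Phi-w_j)\le c\ell/2$ once $\kappa$ is small. Summing over $j$,
\[
(P-P')(g\circ\Phi)\ge\frac c2\sqrt m\,\ell\ge\frac c2\sqrt{h\ell}=\frac c2\,h\,(h/H)^{(k-1)/2}.
\]

\medskip\noindent\emph{Step 4. The first round.} Use the coordinates of $\M$ at $z=x_0$. Since $t=\ell$, the map $x/\ell$ agrees up to a translation with \eqref{eq:flatten} for $\overline F=0$. The center $x_0/\ell$ is admissible.

If $\eta\le c_1$, then Lemma~\ref{lem:chart} with $\overline\M=\M$ gives \eqref{eq:res} and \eqref{eq:gap} for $H=1$, $\phi=F_\M$ and $\phi'=F_{\M'}$. Steps~2--3 then apply to the integrals over $\mathcal B_z(\rho_1)$. If $\eta>c_1$, use $K(\cdot-w_0)$ for $d\ge2$ and the chain of Step~3 for $d=1$. The $P$-integral is still at least $ch^{d+\beta}$, while $\M'$ stays at distance more than $c_1$ from $x_0$.

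In both cases, the remaining contributions come from points at distance at least $c_1\wedge\rho_1$ from $x_0$. All the centers $\ell w_j$ are within $Ch$ of $x_0$. Hence $|g\circ\Phi|\le C\ell^{-k}e^{-c/\ell^2}$ at these points. Since $\ell\le h$, this is negligible compared with $h^{d+\beta}$ for small $h$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\emph{Step 1. Scales.} Set $s^2:=D\log N/N$ for the first bound and $s^2:=(D+\log N)/N$ for the second. A constant estimator has loss at most $2$, so we may assume that $s$ is below a small constant.

Let $R_s:=\lceil\log\log(1/s)/\log(1/q)\rceil$. Then $q^{R_s}\log(1/s)\le1$, so $s^{a_{R_s}}\le e\,s^{1/d}\le e\,s^{a_R}$ for every $R$. We may therefore replace $R$ by $R\wedge R_s$. For the second bound this gives $R=R_s$, because $1/s\le N$. In both cases it remains to prove the risk bound $Cs^{ka_R}$.

With $\Gamma:=2/q$ and a constant $A\ge1$ to be chosen, set
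\[
h_r:=A\Gamma^{R-r}s^{a_r},\qquad r\in[R].
\]
These scales decrease. Since $\Gamma^R$ is at most a power of $\log(1/s)$, the scale $h_1$ meets the smallness conditions of Proposition~\ref{prop:signal} when $s$ is small. By \eqref{eq:recursion},
\begin{equation}\label{eq:budget}
h_r^d\Bigl(\frac{h_r}{h_{r-1}}\Bigr)^\beta\ge A\Gamma^{-\beta}\,\Gamma^{R-r}s,
\qquad
\log\frac{h_{r-1}}{h_r}\le\log\Gamma+q^{r-1}\log\frac1s .
\end{equation}

\medskip\noindent\emph{Step 2. Noise.} Since $n\ge s^{-2}$, each group in round $r$ has at least $c2^{r-R}n$ users. With $H=h_{r-1}$ and $h=\kappa h_r$, we have
\[
(k+1)\log N+\log(1/h)+D\log(2H/h)\le Cq^{r-R}Ns^2 .
\]
For the first choice of $s$, this follows from $h_r\ge N^{-1/2}$. For the second, it also uses \eqref{eq:budget} and $q^R\log(1/s)\le1$.

Apply Proposition~\ref{prop:noise} to each group, conditionally on the earlier rounds. With probability at least $1-CRN^{-k-1}$, all errors in every round $r$ are at most
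\[
\nu_r:=C_1\Gamma^{R-r}s,
\]
where $C_1$ does not depend on $A$. By \eqref{eq:budget}, we can choose $A$ so that the separation in Proposition~\ref{prop:signal} exceeds $3\nu_r$ in every round.

\medskip\noindent\emph{Step 3. Induction.} On this event we show that $\dH(\widehat\M_r,\M)<h_r^k$ for all $r\in[R]$. If $r\ge2$, assume the claim for $r-1$. Then $P$ satisfies the feasibility conditions strictly. The tests are uniformly bounded and equicontinuous on their domains, whose boundaries are $P$-null. Hence the members of $\mathcal P_0$ near $P$ are feasible.

Any feasible law differs from $P$ by at most $3\nu_r$ on every test. Proposition~\ref{prop:signal} now gives the claim for $r$. The risk is therefore at most $h_R^k+CRN^{-k-1}\le Cs^{ka_R}$.\qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:overlap}}

Only the values $g(u,y)$ with $|y|\le3\theta H$ enter the expectation. Set $g=0$ elsewhere, so that $\|g\|_2^2\le Ch^d\theta H$. Denote the integral in the statement by $U(a,b)$, now for all $(a,b)\in\R^d\times\R$. Its Fourier transform in $b$ is
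\[
\widehat U(a,\omega)=\int_Be^{i\omega a^\top u}\varphi_\omega(u)\,\mathrm du,
\qquad
\varphi_\omega(u):=(e^{i\omega\psi(u)}-1)\,\widehat g(u,\omega),
\]
where $\widehat g$ is the transform of $g$ in $y$. Cauchy--Schwarz in $u$ and Plancherel's theorem in $a$ give, respectively, the two bounds in
\[
\E_a|\widehat U(a,\omega)|^2\le C\bigl\{h^d\wedge(\theta|\omega|)^{-d}\bigr\}\|\varphi_\omega\|_2^2 .
\]
Put $p:=d\wedge2$. The minimum is at most $h^d(h\theta|\omega|)^{-p}$, and $|e^{i\omega\psi}-1|^2\le4(\eta|\omega|)^p$. The powers of $|\omega|$ cancel. Plancherel's theorem in $b$ and in $y$ then gives
\[
\E U^2\le\frac1{2\theta H}\,\E_a\int_\R U(a,b)^2\,\mathrm db
\le\frac{Ch^d}{\theta H}\Bigl(\frac\eta{\theta h}\Bigr)^p\|g\|_2^2
\le Ch^{2d}\Bigl(\frac\eta{\theta h}\Bigr)^p .
\]
\qed

\subsection{Likelihood ratios of transcripts}

We will bound Bayes risks, so we may condition on the public randomness and on any randomness of the estimator. Let $\mu$ be the law of the transcript when all inputs equal $0$. We use the standard product form of interactive transcripts \citep{brav,jmnr}: under $P$, the transcript $Z^{\le r}$ has $\mu$-density $p_P=\prod_iP\cL_{i,r}$. Since $\int\prod_i\cL_{i,r}(x_i)\,\mathrm d\mu=1$ for all inputs, any finite signed measures $\pi_1,\dots,\pi_n$ satisfy
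\begin{equation}\label{eq:multi}
\int\prod_i\pi_i\cL_{i,r}\,\mathrm d\mu=\prod_i\pi_i(\R^D).
\end{equation}
Privacy gives $e^{-1}\le\cL_{i,r}\le e$ and $|\cL_{i,r}-1|\le2\varepsilon$.

For a signed measure $\Delta$ of total mass zero, define
\[
I_r(\Delta):=\sum_{i=1}^n\int(\Delta\cL_{i,r})^2\,Q_{i,r}(\mathrm dz\mid0,Z^{<r}),
\]
where $z$ is user $i$'s message in round $r$. This quantity measures the information about $\Delta$ in rounds $1,\dots,r$. It depends on the transcript only through $Z^{<r}$.

\begin{lemma}\label{lem:lr}
There is an absolute constant $c>0$ with the following property. Let $J\ge2$, $\gamma\ge1$ and $\lambda:=\log J/(120\gamma^2)$. If $\gamma\|P-P'\|_{\mathrm{TV}}\le c$, then
\[
\PP_P\bigl(I_r(P'-P)\le4\lambda,\ \ p_P(Z^{\le r})>J^{2/\gamma}p_{P'}(Z^{\le r})\bigr)\le2/J .
\]
\end{lemma}

\begin{proof}
Let $\delta_i:=(P'-P)\cL_{i,r}/P\cL_{i,r}$ and $S:=\sum_i\delta_i^2$, so that $p_{P'}/p_P=\prod_i(1+\delta_i)$. For small $c$, we have $|\delta_i|\le\bar\delta:=1/(4\gamma)$.

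\medskip\noindent\emph{Step 1. Quadratic term.} Given $Z^{<r}$, the messages of round $r$ are independent, with densities $P\cL_{i,r}/P\cL_{i,r-1}$ relative to $Q_{i,r}(\cdot\mid0,Z^{<r})$. Here $\cL_{i,0}:=1$. On the event $I_r(P'-P)\le4\lambda$, it follows that $\E[S\mid Z^{<r}]\le4e^2\lambda\le30\lambda$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain
\[
\E[e^{S/\bar\delta^2}\mid Z^{<r}]\le e^{52\lambda/\bar\delta^2}.
\]
Hence $S>60\lambda$ has conditional probability at most $e^{-8\lambda/\bar\delta^2}\le1/J$.

\medskip\noindent\emph{Step 2. Linear term.} The product $\prod_i(1-\gamma\delta_i)$ is positive. It has mean one, by \eqref{eq:multi} with $\pi_i=P-\gamma(P'-P)$. It is thus at most $J$ with probability at least $1-1/J$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, this implies $-\sum_i\delta_i\le\gamma^{-1}\log J+\gamma S$. When both bounds hold,
\[
\log\frac{p_P}{p_{P'}}\le-\sum_i\delta_i+S\le\frac{\log J}\gamma+120\gamma\lambda=\frac{2\log J}\gamma .\qedhere
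\]
\end{proof}

\subsection{Proof of the first bound in Theorem~\ref{thm:lower}}

Adding users cannot increase the minimax risk, so we may assume that $N$ exceeds a large constant. Set $s:=\sqrt{\log N/N}$ and $J:=\lfloor s^{-a_1/2}\rfloor$, so that $\log J\ge c\log N$. Steps~1--4 assume
\begin{equation}\label{eq:few}
s^{a_R-a_{R-1}}\le1/4,
\end{equation}
which implies $R\le C\log\log N$ by \eqref{eq:recursion}. Step~5 treats the remaining case.

\medskip\noindent\emph{Step 1. Nested tilts.} Let $h_0:=1/16$. Fix a smooth convex body in $B_{d+1}(0,1/2)\subset\R^D$ whose boundary $\M_\circ$ contains the flat disc $\{(u,0):\|u\|\le2h_0\}$. Let $P_\circ$ be the uniform law on $\M_\circ$. Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $B_d(0,1/2)$ and is supported in the open unit ball. For $(a,b)\in\Xi:=B_d(0,1)\times[-1,1]$, define
\[
\psi_{h,(a,b)}(u):=c_0h^k\chi(u/h)\,(b+a^\top u/h).
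\]

For a small constant $c_2$, set $h_r:=c_22^{r-R}s^{a_r}$ for $r\in[R]$. By \eqref{eq:few} and \eqref{eq:recursion}, $h_r\le h_{r-1}/2$. Choose \emph{sites} $u_1,\dots,u_J$ such that the balls $B_d(u_j,s^{a_1})$ are disjoint and lie in $B_d(0,h_0/2)$. Let $\xi=(\xi_0,(\xi_{j,r})_{j,r})$ have independent entries, uniform on $\Xi$, and set
\[
F_\xi(u):=\psi_{h_0,\xi_0}(u)+\sum_{j=1}^J\sum_{r=1}^R\psi_{h_r,\xi_{j,r}}(u-u_j).
\]
Let $P_\xi$ be the image of $P_\circ$ under the map that sends $(u,0)$ to $(u,F_\xi(u))$ on the disc and fixes the rest of $\M_\circ$. Let $\M_\xi$ be its support.

Each term is affine on the inner half of its ball, so the derivatives of order at least two of different terms have disjoint supports. The values and gradients are bounded by geometric series. Hence $\|F_\xi\|_{C^k}\le Cc_0$, uniformly in $R$.

For small $c_0=c_0(d,k)$, the displacement is therefore a small $C^k$ perturbation of the inclusion of the fixed compact manifold $\M_\circ$. It is uniformly bi-Lipschitz, and the inverse function theorem gives graph charts with uniform radius and derivative bounds. Thus $P_\xi\in\mathcal P$ in a non-degenerate model. Since the graphs are flat to order $c_0$, we also have $|F_\xi(u_j)-F_{\xi'}(u_j)|\le2\dH(\M_\xi,\M_{\xi'})$.

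Given an estimator $\widehat\M$, choose $\widehat\xi$ measurably to minimize $\dH(\widehat\M,\M_{\widehat\xi})$ up to $c_0h_R^k/100$. By the triangle inequality,
\begin{equation}\label{eq:err}
|F_{\widehat\xi}(u_j)-F_\xi(u_j)|>c_0h_R^k/10
\end{equation}
for any one $j$ implies $\dH(\widehat\M,\M_\xi)\ge c_0h_R^k/50$.

\medskip\noindent\emph{Step 2. Hidden sites.} Write $\zeta_{j,r}:=(\xi_{j,r},\dots,\xi_{j,R})$ and $\xi_{j,0}:=\xi_0$. Let $\Delta_{j,r}$ be $P_\xi$ minus the law obtained by deleting the terms of levels $r,\dots,R$ at site $j$. It depends only on $\xi_0$ and the parameters of site $j$.

The deleted terms are supported in $B_d(u_j,h_r)$, and their sum is bounded by $4c_0h_r^k\le c_0h_{r-1}^k$. On this ball, the term of level $r-1$ is a random affine function as in Proposition~\ref{prop:overlap}, with $H=h_{r-1}$ and $\theta=c_0h_{r-1}^{k-1}$. Apply that proposition to $g=(\cL_{i,r}-1)/(2\varepsilon)$, absorbing the lower levels into $g$. For every fixed transcript and fixed values of the other parameters, we get
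\begin{equation}\label{eq:info}
\E_{\xi_{j,r-1}}I_r(\Delta_{j,r})\le CNh_r^{2d}\Bigl(\frac{h_r}{h_{r-1}}\Bigr)^{2\beta}\le Cc_2^2\,4^{r-R}\log N\le\frac{\lambda_r}{100},
\end{equation}
where
\[
\gamma_r:=8(R-r+1)^2,\qquad\lambda_r:=\frac{\log J}{120\gamma_r^2}.
\]
The second inequality in \eqref{eq:info} uses \eqref{eq:recursion}, and the third holds for small $c_2$. Here and below, $\E_\zeta$ integrates $\zeta$ against its prior with the transcript held fixed.

For $r\in[R]$, call site $j$ \emph{$r$-hidden} if
\[
I_r(\Delta_{j,r})\le\lambda_r\qquad\text{and}\qquad\E_{\zeta_{j,r}}I_r(\Delta_{j,r})\le\lambda_r/10 .
\]
Call it \emph{$(R+1)$-hidden} if \eqref{eq:err} holds. Whether site $j$ is $r$-hidden depends only on $Z^{<r}$, $\xi_0$ and the parameters of that site. Let $V_r$ be the number of $r$-hidden sites.

Fix $\xi$ and $Z^{\le r}$ for which site $j$ is $r$-hidden. Let $\xi^{(j)}$ be obtained from $\xi$ by redrawing $\zeta_{j,r}$ from its prior. We claim that
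\begin{equation}\label{eq:fresh}
\PP\bigl(j\text{ is $r$-hidden and $(r+1)$-hidden for }\xi^{(j)}\bigm|\xi,Z^{\le r}\bigr)\ge3/4 .
\end{equation}
The redraw leaves the second condition for being $r$-hidden unchanged. By Markov's inequality, the first condition then fails with probability at most $0.1$. If $r<R$, the redraw includes $\xi_{j,r}$. By \eqref{eq:info} at level $r+1$, the two conditions for being $(r+1)$-hidden fail with total probability at most $0.01+0.1$. If $r=R$, the redrawn height at $u_j$ is uniform on an interval of length $2c_0h_R^k$, so \eqref{eq:err} fails with probability at most $0.1$. This proves \eqref{eq:fresh}.

\medskip\noindent\emph{Step 3. Hidden sites survive a round.} Let $\PP$ be the joint law of $\xi$ and the transcript generated under $P_\xi$, extended by the independent redraws. Let $v':=vJ^{-3/\gamma_r}$ for some $v>0$, and suppose that $v'\ge1$. We show that the event $\mathcal E:=\{V_r\ge v,\ V_{r+1}<v'\}$ satisfies
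\begin{equation}\label{eq:survive}
\PP(\mathcal E)\le6J^{-1/\gamma_r}.
\end{equation}

Let $A_j$ be the event that $\mathcal E$ holds, that $j$ is $r$-hidden for both $\xi$ and $\xi^{(j)}$, and that $j$ is $(r+1)$-hidden for $\xi^{(j)}$. By \eqref{eq:fresh},
\[
\sum_j\PP(A_j)\ge\tfrac34\,v\,\PP(\mathcal E).
\]
The redraw does not affect the status of any other site. On $A_j$, the pair $(\xi^{(j)},Z^{\le r})$ therefore belongs to
\[
B_j:=\{j\text{ is $(r+1)$-hidden},\ V_{r+1}\le v'+1\}.
\]
Moreover, $P_{\xi^{(j)}}-P_\xi$ is the difference of the two values of $\Delta_{j,r}$, so $I_r(P_{\xi^{(j)}}-P_\xi)\le4\lambda_r$ on $A_j$. The total variation distance between these laws is at most $Cs^{a_1}$, and $\gamma_r\le C(\log\log N)^2$. Thus Lemma~\ref{lem:lr} applies to each fixed pair $(\xi,\xi^{(j)})$. Outside its exceptional event we may replace $p_{P_\xi}$ by $J^{2/\gamma_r}p_{P_{\xi^{(j)}}}$, which gives
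\[
\PP(A_j)\le\frac2J+J^{2/\gamma_r}\,\E\int\mathbf 1_{B_j}(\xi^{(j)},z)\,p_{P_{\xi^{(j)}}}(z)\,\mu(\mathrm dz)
=\frac2J+J^{2/\gamma_r}\,\PP(B_j).
\]
The equality holds because $\xi^{(j)}$ has the prior distribution. At most $v'+1$ of the events $B_j$ occur together. Summing over $j$ therefore yields
\[
\tfrac34\,v\,\PP(\mathcal E)\le2+J^{2/\gamma_r}(v'+1)\le4vJ^{-1/\gamma_r},
\]
which proves \eqref{eq:survive}.

\medskip\noindent\emph{Step 4. Iteration.} Being $1$-hidden does not involve the transcript. By \eqref{eq:info}, each site fails to be $1$-hidden with probability at most $0.11$. Hence $\PP(V_1<J/2)\le0.22$.

Apply \eqref{eq:survive} for $r=1,\dots,R$, starting from $v=J/2$. Since $\sum_r3/\gamma_r\le\pi^2/16<2/3$, all thresholds are at least $J^{1/3}/2\ge1$. For large $N$, the bound $R\le C\log\log N$ gives
\[
\PP(V_{R+1}\ge1)\ge0.78-6RJ^{-1/(8R^2)}\ge\tfrac12 .
\]
By Step~1, the Bayes risk is at least $c_0h_R^k/100\ge cs^{ka_R}$.

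\medskip\noindent\emph{Step 5. Many rounds.} Suppose that \eqref{eq:few} fails. Since $q^R=\beta(a_R-a_{R-1})$, we have $s^{a_R}\le4^{\beta/d}s^{1/d}$. It suffices to prove the bound $cs^{k/d}$.

Keep only the term of level $R$ at each site, now with $h_R:=c_2s^{1/d}$. For every transcript and all parameters, $I_R(\Delta_{j,R})\le CNh_R^{2d}\le\lambda_R/10$. Thus $V_R=J$. The proofs of \eqref{eq:fresh} and \eqref{eq:survive} for $r=R$ are unchanged, and $\gamma_R=8$. They give $\PP(V_{R+1}\ge1)\ge1-6J^{-1/8}\ge1/2$. The Bayes risk is again at least $c_0h_R^k/100$.\qed

\subsection{Proof of the second bound in Theorem~\ref{thm:lower}}

For bounded $D$, this follows from the first bound. Otherwise, take a $1/2$-separated set $\mathcal V$ of unit vectors normal to the flat disc of $\M_\circ$, with $\log|\mathcal V|\ge cD$. For $v\in\mathcal V$ and a small $h\le h_0$, let $P_v$ be the image of $P_\circ$ under the displacement $c_0h^k\chi(u/h)v$ of the disc. Each support lies in a subspace of dimension at most $d+2$, so $P_v\in\mathcal P$ as before. Distinct supports are at Hausdorff distance at least $c_0h^k/4$.

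Fix $v,v'\in\mathcal V$ and let $\delta_i:=(P_{v'}-P_v)\cL_{i,R}/P_v\cL_{i,R}$. Then $|\delta_i|\le C\varepsilon h^d\le1/2$, and $\E_{P_v}\delta_i=0$ by \eqref{eq:multi}. The Kullback--Leibler divergence between the two transcript laws is therefore
\[
-\sum_i\E_{P_v}\log(1+\delta_i)\le\sum_i\E_{P_v}\delta_i^2\le CNh^{2d}.
\]
Take $h^{2d}=c(1\wedge D/N)$ with $c$ small. By Fano's inequality, any estimate of a uniformly drawn $v$ errs with probability at least $1/2$. Hence $\risk_R\ge ch^k$.\qed

\end{document}
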